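# Universal Compression at Enumerative Length with Constant Expected Edit Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed file is cheap to synchronize when edits to the source change it only slightly. Existing methods for unknown sources, such as quantizing the empirical distribution, obtain this stability by making the file longer. We show that, for random edits, no extra length is needed.

Fix a finite alphabet and a Markov order $d\ge0$. We construct a deterministic lossless code that gives every string the same length as enumerative coding. For every order-$d$ source with positive transition probabilities, unknown to the code, an insertion, deletion, or substitution at a uniformly random position changes the codeword by a bounded expected edit distance. At file length $n$, the redundancy has the optimal form $\frac\kappa2\log n+O(1)$, where $\kappa$ is the number of source parameters. When changes are counted in Hamming distance, the same lengths allow an expected cost of $O(\log n)$ per random deletion. For memoryless sources with positive probabilities, every code of linear length has Hamming cost $\Omega(\log n)$. The constants depend on the source, and the constructions are not computationally efficient.

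## 1 Introduction

Backup and synchronization systems keep many versions of a file in compressed form. They work best when similar files have similar compressed versions. Standard compressors fail to provide this for two reasons. An edit may change the fitted model, and with it the whole codebook. Even with a fixed model, an edit usually changes all later bits of an arithmetic code.

Montanari and Mossel [1] studied this problem for substitutions. Their sparse-graph codes are Lipschitz in Hamming distance and reach the entropy for a dense set of known memoryless sources. Vatedka and Tchamkerten [2] gave codes, including universal ones, that come within $\epsilon$ of the entropy rate with average update cost $O(\epsilon^{-2}\log\frac1\epsilon)$. Wen and Gohari [3] proved converse bounds for stable encoders. These works treat edits that leave the other symbols in place. Varshney, Kusuma, and Goyal [4] formulated a trade-off between rate and the edit distance of compressed versions.

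Luo, Gabrys, and Farnoud [5] considered an unknown memoryless source and random deletions. They round the empirical distribution to a lattice before building a Huffman code. They bound both the probability that the codebook survives the deletions and the KL distortion paid for it. This raises the question of how much compression must be given up for stability when any code is allowed.

**Table 1: Comparison with prior work.**

| Work | Source | Edits | Excess length | Guarantee |
|---|---|---|---|---|
| [1] | known i.i.d., dense set | worst-case substitution | $o(n)$ | Hamming cost $O(1)$ |
| [2] | unknown i.i.d. | substitution | $\epsilon n$ | average cost $O(\epsilon^{-2}\log\frac1\epsilon)$ |
| [5] | unknown i.i.d. | deletions | linear in general | codebook likely unchanged |
| Corollary 9 | unknown positive Markov | random edit | $\frac\kappa2\log n+O(1)$ | expected edit cost $O(1)$ |
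| Theorem 10 | unknown positive Markov | random deletion | $\frac\kappa2\log n+O(1)$ | expected Hamming cost $O(\log n)$ |

In this paper, we show that nothing has to be given up on average. Enumerative coding [6] writes the type of a string and then its index in the type class. We keep these lengths and change only the way the indices are assigned. For each fixed order, one assignment has bounded expected edit cost for all positive Markov sources (Theorem 8). Its redundancy matches Rissanen's lower bound [7] in the leading term (Corollary 9). For Hamming distance, we prove an $O(\log n)$ bound at the same lengths (Theorem 10) and a matching lower bound for memoryless sources (Theorem 11).

The main construction parses the string into nested blocks. Every level outputs exactly unbiased bits, whatever the source, so no level wastes length. Higher levels hash small tags of the lower blocks, which an edit rarely changes. Each block chooses its output length from its own type, and we show that this choice becomes rapidly less sensitive at higher levels. The costs of the levels therefore have a finite sum.

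Several ingredients are known. Nested markers are due to Keane and Smorodinsky [8], and exact extraction from type classes is due to Elias [9]. Harvey et al. [10] combined markers with this extraction, and Garivier [11] built universal codes from fair bits and a residual. These works do not consider edits. We also use sparse parity checks [12] and Broder's shingles and min-wise hashing [13]. The lower bound adapts the Boolean-function method of [14, 15].

## 2 Preliminaries

Fix $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and an order $d\ge0$. Logarithms are binary, and $u\preceq v$ means that $u$ is a prefix of $v$. We write $\mathrm{ed}$ for edit distance. The Hamming distance $d_H$ of two words of unequal length includes the difference of their lengths.

Let $\mathcal P$ be the set of positive distributions on $\mathcal A^{d+1}$ whose first $d$ and last $d$ symbols have the same law. This set is convex and has dimension $\kappa=m^d(m-1)$. Each $\theta\in\mathcal P$ defines a Markov source with entropy rate $H(\theta)$. Derivatives are taken within $\mathcal P$.

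Finite strings start from the context $s_0$ formed by the last $d$ symbols of $0^d1$. Let $\mathbf c(v)$ count the substrings of length $d+1$ in $s_0v$. The probability $P_\theta(v)$ depends on $v$ only through $\mathbf c(v)$. The *type class* and *index length* of $v$ are
$$\mathcal T(v)=\{u:\mathbf c(u)=\mathbf c(v)\},\qquad \Lambda(v)=\lceil\log|\mathcal T(v)|\rceil .$$

Let $p_v$ be the empirical distribution of the cyclic substrings of length $d+1$ in $v$. Then $|v|p_v=\mathbf c(v)+O(d)$, with no error term if $v$ ends in $s_0$. In that case $I(v)=|v|H(p_v)$ is minus the logarithm of the maximum likelihood, so
$$P_\theta(v)\le2^{-I(v)},\qquad |\mathcal T(v)|\le2^{I(v)}.$$

An *index map* assigns a binary word of length $\Lambda(x)$ to each string $x$ of length at most $n$ and is one-to-one on every type class. For a source string $X$ of length $\ell$, let $X^-$ be obtained by deleting a uniformly random position.

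Most of the analysis fixes $\eta>0$ and uses the decreasing convex sets
$$\Theta_j=\{\theta\in\mathcal P:\min\theta\ge(1-2^{-j-1})\eta\},\qquad j\ge0.$$
The letters $c,C$ denote positive constants that depend only on $m,d,\eta$. We use two standard facts for $\theta\in\Theta_0$.

- **(F1)** Transition probabilities lie in $[\eta/2,1-\eta/2]$. One edit, or a change of initial context, changes the probability of a string by a factor of at most $C$. Hence deleting a given position produces a law that is at most $C$ times the source law. This also holds for the two-sided stationary source.
- **(F2)** $\Pr[\|\mathbf c(X_1^t)-t\theta\|>a\sqrt t]\le Ce^{-ca^2}$ for all $a>0$ [16].

There are at most $(n+1)^{m^{d+1}}$ type classes of length at most $n$. Set $B=m^{d+1}+5$.

**Lemma 1.** For $\theta\in\Theta_0$, $\ell\le n$, and large $n$,
$$\Pr[P_\theta(\mathcal T(X))<n^{-B}]\le n^{-4},\qquad \mathbb E|\Lambda(X)-\Lambda(X^-)|\le C.$$

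*Proof.* The first claim is a union bound over classes. Call two classes adjacent if a deletion leads from one into the other. Each class is adjacent to at most $C$ others. If $\mathcal T,\mathcal T'$ are adjacent and $|\mathcal T'|\ge2^s|\mathcal T|$, then (F1) gives $P_\theta(\mathcal T)\le C2^{-s}P_\theta(\mathcal T')$. Summing over such pairs, and using (F1) for $X^-$, shows that the two class sizes differ by a factor of at least $2^s$ with probability at most $C2^{-s}$. ∎

## 3 Index Maps

We first show that it is enough to find a random map with few collisions. Given an integer $\lambda$, we call the first $\lambda$ symbols of a string its *seed*. The seed is part of the input, so no shared randomness is involved.

**Lemma 2 (Exact lengths).** Let $n$ be large, $\lambda\ge C\log n$, and $s_*=\lceil4\log n\rceil$. Let $\mathcal X$ be a set of strings with $\lambda\le|x|\le n$ and $\Lambda(x)\ge s_*$. Let $F$ be a random map on $\mathcal X$ with $F(x)\in\{0,1\}^{\Lambda(x)}$, whose restrictions to different seeds are independent.

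Suppose that for all $x\in\mathcal X$ and $0\le s\le s_*$, the expected number of other $y\in\mathcal X\cap\mathcal T(x)$ for which $F(y)$ and $F(x)$ agree in the first $\Lambda(x)-s$ bits is at most
$$1+(1+n^{-4})\,|\mathcal T(x)|\,2^{s-\Lambda(x)}.\tag{1}$$
Then, with probability at least $0.9$, there is an index map $f$ such that
$$\mathbb E[d_H(f(X),F(X));\,X\in\mathcal X]\le C$$
for all $\theta\in\Theta_0$ and all lengths $\ell$ with $\Pr[X\notin\mathcal X]\le n^{-3}$.

*Proof.* *Step 1 (remove common seeds).* Remove from $\mathcal X$ every string whose seed is shared by more than a fraction $n^{-B}$ of its class. A class has at most $n^B$ such seeds, each of probability at most $(1-\eta/2)^\lambda$. The removed strings thus have probability at most $n^{-3}$ and contribute $O(1)$.

*Step 2 (assign words).* Fix a class $\mathcal T$, and let $\beta$ be the fraction of it outside $\mathcal X$. We assign words to $\mathcal T\cap\mathcal X$ in rounds $s=0,\dots,\Lambda$. In round $s$, each unassigned $x$ in turn takes an unused word that agrees with $F(x)$ in the first $\Lambda-s$ bits, if one exists. The strings outside $\mathcal X$ then take unused words.

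For $u\in\{0,1\}^{\Lambda-s}$, let $n_u$ count the strings with $u\preceq F(x)$. The fraction of $\mathcal T$ that is in $\mathcal X$ and unassigned after round $s$ is
$$O_s=|\mathcal T|^{-1}\sum_u(n_u-2^s)_+.$$
Put $\nu=|\mathcal T|2^{s-\Lambda}\in(2^{s-1},2^s]$. By (1),
$$\mathbb E\sum_u(n_u-\nu)^2\le|\mathcal T|\bigl(2+\nu(n^{-4}+\beta)\bigr).$$
Cauchy–Schwarz gives $\mathbb EO_s\le(2^{2-s}+n^{-4}+\beta)^{1/2}$ for $s\le s_*$.

Let $Q$ be the minimum, over injections $f:\mathcal T\to\{0,1\}^\Lambda$, of $|\mathcal T|^{-1}\sum_{x\in\mathcal T\cap\mathcal X}d_H(f(x),F(x))$. A string assigned in round $s$ changes at most $s$ bits, so $Q\le\sum_{s<\Lambda}O_s$. Since $O_s$ is nonincreasing and $\Lambda\le Cn$, we get $\mathbb EQ\le C(1+n\sqrt\beta)$.

*Step 3 (all classes at once).* Changing $F$ on a fraction $a$ of $\mathcal T$ changes $Q$ by at most $\Lambda a$. The Efron–Stein inequality over seeds gives $\operatorname{Var}Q\le Cn^{2-B}$. By Chebyshev's inequality, $Q\le\mathbb EQ+1$ for all classes with probability at least $0.9$. Finally, $X$ is uniform on its class, and the class of $X$ has expected $\beta$ at most $2n^{-3}$. Jensen's inequality completes the proof. ∎

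The next lemma removes the dependence of the code on $\eta$.

**Lemma 3.** Given index maps $f_{n,\eta}$ for $\eta=2^{-1},2^{-2},\dots$, there are index maps $f_n$ with the following property. For every $\theta\in\mathcal P$ there is $\eta<\min\theta$ such that, for $n/2\le\ell\le n$, the maps $f_n$ and $f_{n,\eta}$ agree at $X$ and $X^-$ with probability $1-O(1/n)$.

*Proof.* On the class of $x$, use the largest $\eta$ with $\eta(1+1/\log n)\le\min\mathbf c(x)/|x|$. If there is none, use any indexing. Given $\theta$, take $\eta$ with $\eta<\min\theta\le2\eta$. For large $n$, the value $\min\theta$ lies between the thresholds for $\eta$ and $2\eta$, at distance $\Omega(1/\log n)$ from both. The claim follows from (F2). ∎

## 4 Multilevel Block Code

### 4.1 Blocks, outputs, and tags

Let $k_1$ be sufficiently large in terms of $m,d,\eta$, and set $k_{j+1}=k_j^2$. In this section, $c$ and $C$ depend on neither $k_1$ nor $j$. At level $j$, write $k=k_j$ and
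$$\lambda=k^3,\quad L=2^{k^{3/4}},\quad U=2^{k^2},\quad \delta=2^{-k^3},\quad\gamma=k^{-40},\quad\varepsilon_j=k^{-100}.$$
Set $\varepsilon_0=1$. A quantity is *negligible* if it is at most $2^{-ck^3}$. Multiplying by $U^C$ preserves this property.

The level-$j$ *marker* is $0^k1$. A level-$j$ *block* is a string whose only marker is at its end. Cutting after each marker splits a string into blocks and a possibly empty remainder. These partitions are nested. Level-0 blocks are single symbols.

Let $\pi=\pi_j(\theta)$ be the stationary probability of the marker, so $2^{-Ck}\le\pi\le2^{-ck}$ on $\Theta_0$. Markers end in $s_0$, so the blocks of the source are i.i.d. with law $P_\theta(b)$. The renewal theorem gives
$$\pi\,\mathbb E|b|=1,\qquad\pi\,\mathbb E\,\mathbf c(b)=\theta.\tag{2}$$
In the stationary source, a given position lies at a given offset in the block $b$ with probability $\pi P_\theta(b)$. By (F1), the waiting time $\tau$ for a marker, from any context and in either direction, satisfies
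$$\Pr[\tau>t]\le(1-c\pi)^{\lfloor t/(k+1)\rfloor}.\tag{3}$$
In particular, $\mathbb E[|b|^2;E]$ is negligible for every event $E$ of negligible probability.

Each level-$j$ block will have a binary *output* $Y_j(b)$ and a *tag* $T_j(b)$, which is a set of size at most $|b|$. The *raw tag* of a string $b$ is $\{(i,b_i):1\le i\le|b|\}$. Level-0 blocks and remainders have empty outputs and raw tags.

At level $j$, the *children* of a string $v$ are its level-$(j-1)$ blocks and its remainder, if nonempty. Let $W(v)$ be the concatenation of their outputs. We will set $Y_j(b)=W(b)Z_j(b)$ for a new word $Z_j(b)$.

A finite set $\mathcal B$ is *balanced* for a map $Y$ if, for every infinite binary word $\omega$,
$$\sum_{b\in\mathcal B:\,Y(b)\preceq\omega}2^{|Y(b)|}=|\mathcal B|.$$
The *profile* of a block consists of $\mathbf c(b)$ and the length of its last run of zeros. Define the output rate and its error by
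$$\rho_j(\theta)=\pi\,\mathbb E|Y_j(b)|,\qquad e_j=H-\varepsilon_j-\rho_j,\qquad\rho_0=0.$$

To measure stability, let $\mathbf X$ be the two-sided stationary source. Let $\mathbf X^-$ be $\mathbf X$ with position $0$ deleted, keeping the names of the other positions. The level-$j$ *window* is $[-k^6,k^6]$. Blocks that miss the window are common to $\mathbf X$ and $\mathbf X^-$.

The deletion is *quiet* if no marker of either sequence meets the window. It then replaces one block $b$ by one block $b^-$, and we set
$$D_j=\mathrm{ed}(Z_j(b),Z_j(b^-)),\qquad V_j=|T_j(b)\triangle T_j(b^-)|.$$
Otherwise, set $D_j=\sum|Z_j(b)|$ and $V_j=\sum(|T_j(b)|+1)$, summing over the blocks of both sequences that meet the window. Set $V_0=12k_1^3$.

**Proposition 4.** The outputs and tags can be chosen so that the following hold for all $j\ge1$ and $\theta\in\Theta_j$.

- **(P1)** The blocks with any given profile are balanced for $Y_j$.
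- **(P2)** If two distinct blocks have the same tag, neither output is a prefix of the other.
- **(P3)** $|e_j(\theta)|+\|\nabla e_j(\theta)\|\le\varepsilon_j^2$.
- **(P4)** $\mathbb EV_j\le k_j^{-32}$. Also, $\mathbb ED_1\le k_1^{17}$, and $\mathbb ED_j\le1/k_j$ for $j\ge2$.

The rest of this section proves the proposition by induction. Assume that the levels below $j$ have been constructed.

### 4.2 Regular strings and their features

The target rate at level $j$ is $g=H-\varepsilon_j-\rho_{j-1}$. For $j\ge2$, it equals $\varepsilon_{j-1}-\varepsilon_{j-1}^2+e_{j-1}$. On $\Theta_{j-1}$,
$$c\varepsilon_{j-1}\le g\le C\varepsilon_{j-1},\qquad\|\nabla g\|\le C\varepsilon_{j-1}^2,\qquad\|\nabla^2g\|\le2^{C\sqrt k}.\tag{4}$$
These bounds are immediate for $j=1$. For $j\ge2$, the first two follow from (P3). For the third, differentiate $\rho_{j-1}=\sum_b\pi_{j-1}P_\theta(b)|Y_{j-1}(b)|$ term by term, which (3) permits. Each derivative costs a factor of at most $C|b|$, and (P1) gives $|Y_{j-1}(b)|\le|b|\log m$. The result is at most $C\,\mathbb E|b|^3\le2^{Ck_{j-1}}$.

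A string $v$ is *regular* if

- $L\le|v|\le U$ and $p_v\in\Theta_{j-1}$;
- no substring of length $\lambda$ is repeated, and every child has length at most $L^{1/10}$;
- $\bigl||W(v)|-|v|\rho_{j-1}(p_v)\bigr|\le\varepsilon_j|v|/3$.

This definition does not involve $\theta$. For a regular block, set $N(b)=\lfloor|b|g(p_b)\rfloor$. Then
$$\tfrac12\varepsilon_j|b|\le I(b)-|W(b)|-N(b)\le2\varepsilon_j|b|,\qquad N(b)\ge ck^{-50}|b|.\tag{5}$$

**Lemma 5.** Let $\theta\in\Theta_j$. Except with negligible probability, every prefix $v$ of the source with $L/2\le|v|\le U$ satisfies $\|p_v-\theta\|\le2k^2/\sqrt{|v|}$, and is regular if $|v|\ge L$.

The proof is in Appendix A.

The *label* of a child consists of the $\lambda$ symbols of $v$ starting at the child's first position, cut short if $v$ ends earlier. A child with label $a$ contributes the following *features*:

- the link $(a,a')$, where $a'$ is the next label, or the empty word for the last child;
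- the pair $(a,\varphi)$ for every element $\varphi$ of its tag.

Objects of different kinds are always treated as distinct. Let $\Phi(v)$ be the set of all features of $v$, so $|\Phi(v)|\le2|v|$. Tag elements will be raw pairs, seeds, or features of regular blocks from the level below. By induction, the features of regular strings lie in a fixed universe of size at most $2^{Ck^3}\le2^{k^4}$.

**Lemma 6.**

(a) Every type class, and every set of all level-$j$ blocks with a given profile, is balanced for $W$.

(b) For fixed $\omega$, distinct regular strings with $W(v)\preceq\omega$ have distinct feature sets.

(c) A deletion preserves every child farther than $\lambda$ from the deleted position, together with the features it contributes.

*Proof.* (a) For $j=1$, the word $W$ is empty. For $j\ge2$, each of these sets is closed under replacing a complete child by a block with the same profile. It is therefore a disjoint union of products of profile classes, each possibly followed by a fixed remainder. Apply (P1) to the factors from last to first.

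(b) The labels of a regular string are distinct, so $\Phi(v)$ gives the ordered list of the children's tags. A raw tag identifies the first child directly. Otherwise, by (P2), only one block with that tag has an output that is a prefix of $\omega$. Remove this output from $\omega$ and continue.

(c) Each cut depends on at most $\lambda$ preceding symbols, and labels read only to the right. If position $i$ is deleted and a child ends before $i-\lambda$, then its label and the next label both end before $i$. ∎

For $j\ge2$, the level-$(j-1)$ window is $[-\lambda,\lambda]$. Let $v$ be a piece of $\mathbf X$ containing this interval, and let $v^-$ be the corresponding piece of $\mathbf X^-$. If their children that meet the interval are blocks of $\mathbf X$ and $\mathbf X^-$, then
$$|\Phi(v)\triangle\Phi(v^-)|\le V_{j-1}.\tag{6}$$
This follows from (c), since in the quiet case the one affected child also keeps its label and link. For $j=1$, it follows from (c) and the value of $V_0$.

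### 4.3 Construction

Independently for each seed $\sigma\in\mathcal A^\lambda$, choose two independent random objects. The first is a set $S^\sigma$ that contains each feature independently with probability $\gamma$. The second is an affine hash
$$h^\sigma(\Phi)=h_0+\sum_{\varphi\in\Phi}M_\varphi\in\mathbb F_2^{U^2}.$$
Here $h_0$ is uniform. Independently for all $r$ and $\varphi$, entry $r$ of $M_\varphi$ is a fair bit with probability $\min(1,k^{10}/r)$ and is zero otherwise. For regular $v$ with seed $\sigma$, write $h(v)=h^\sigma(\Phi(v))$.

Each $M_\varphi$ has expected weight at most $2k^{12}$. By Chernoff's bound, with probability at least $0.9$,
$$\text{every }M_\varphi\text{, for every seed, has weight at most }k^{13}.\tag{7}$$

Let $v,v'$ be regular and $w=|\Phi(v)\triangle\Phi(v')|$. For every word $y$,
$$\Pr[y\preceq h(v')\mid h(v)]\le(1+\delta)\,2^{-\min(|y|,\,k^6w)}.\tag{8}$$
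This is clear if the seeds differ. If they agree, the bits of $h(v)+h(v')$ are independent of each other and of $h(v)$. For $r\le k^6w$, bit $r$ takes either value with probability at most $(1+e^{-k^4})/2$, which gives (8). Also,
$$\sum_{\Phi'\ne\Phi}2^{-k^6|\Phi\triangle\Phi'|}\le\sum_{w\ge1}2^{(k^4-k^6)w}\le\delta/2.\tag{9}$$

**Outputs.** Group the regular blocks by profile and by $W(b)$. In a group $\mathcal G$, the value $N=N(b)$ is constant. Let $z(b)$ be the first $N$ bits of $h(b)$, and let $q=\lfloor|\mathcal G|/2^N\rfloor$.

For each $y\in\{0,1\}^N$, set $Z_j(b)=y$ for $q$ blocks with $z(b)=y$, or for all of them if there are fewer. Call the remaining blocks *moved*. Assign words to moved blocks until every $y$ is used exactly $q$ times. Leftover blocks and irregular blocks receive the empty word.

A group with $W\preceq\omega$ contributes
$$q2^{|W|+N}+(|\mathcal G|-q2^N)2^{|W|}=|\mathcal G|2^{|W|}$$
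to the balance sum, and any other group contributes zero. Thus Lemma 6(a) gives (P1).

**Tags.** For a regular block with seed $\sigma$, let $T^*(b)=\{\sigma\}\cup(\Phi(b)\cap S^\sigma)$. A *rival* of $b$ is another regular block $b'$ such that
$$T^*(b')=T^*(b),\qquad W(b')z(b')\preceq W(b)z(b).$$
A block is *good* if it is regular, is not moved, has no rival, and has $|T^*(b)|\le5\gamma|b|$. Good blocks receive the tag $T^*(b)$. All other blocks are *bad* and receive raw tags. Property (P2) follows.

**Lemma 7.** With probability at least $0.9$, the sum of $2^{-I(b)}$ over all bad regular blocks is negligible.

*Proof.* By Markov's inequality, it is enough to bound the expectation. There are at most $U^C$ profiles and lengths $|W|$, and $2^{-I(b)}$ sums to at most $1$ within a profile. A tag is too large with negligible probability by Chernoff's bound. Two cases remain.

*Moved blocks.* Fix a group, let $\nu=|\mathcal G|2^{-N}$, and let $n_y$ count its blocks with $z(b)=y$. By Lemma 6(b), (8), and (9), a block shares its value of $z$ with at most $\delta+(1+\delta)\nu$ others in expectation. Hence $\mathbb E\sum_y(n_y-\nu)^2\le|\mathcal G|(2+\delta\nu)$.

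At most $\sum_y|n_y-\nu|+2^N$ blocks are moved. The expectation of this number is at most
$$\sqrt{2^{N+1}|\mathcal G|}+\sqrt\delta\,|\mathcal G|+2^N.$$
Balance gives $|\mathcal G|\le2^{I-|W|}$, and (5) gives $2^N\le2^{I-|W|-\varepsilon_jL/2}$. The bound is therefore $2^{I-|W|}$ times a negligible factor. There are at most $2^{|W|}$ groups for each profile and length $|W|$, which settles this case.

*Rivals.* Fix $b$, condition on $h(b)$, and let $\omega=W(b)z(b)00\cdots$. A rival $b'$ has the same seed as $b$ and satisfies $W(b')\preceq\omega$. With $w=|\Phi(b)\triangle\Phi(b')|$, such a block is a rival with probability at most
$$2\cdot2^{-\min(N(b'),\,k^6w)}(1-\gamma)^w.$$
The terms with $k^6w\le N(b')$ sum to at most $\delta$, by Lemma 6(b) and (9). For the other terms, (5) gives $\gamma w\ge ck^{-96}|b'|\ge3\varepsilon_j|b'|$. By (5) again, each is at most $2^{1-\varepsilon_jL}\,2^{|W(b')|-I(b')}$. By balance, they sum to at most $2^{1-\varepsilon_jL}$ in each profile. Thus $b$ has a rival with negligible probability. ∎

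We now assume (7) and the conclusion of Lemma 7. Together with Lemma 5 and (3), they give, for all $\theta\in\Theta_j$,
$$\Pr[b\text{ is bad and }|b|\ge L]\ \text{ is negligible.}\tag{10}$$

### 4.4 Rate

We next prove (P3). The gradient bound is what allows the following level to correct the rate without becoming sensitive to edits.

By Wald's identity, $\pi\,\mathbb E|W(b)|=\rho_{j-1}$, so $e_j=g-\pi\,\mathbb E|Z_j(b)|$. Fix $\theta\in\Theta_j$ and define
$$R(b)=|Z_j(b)|-|b|g(\theta)-\nabla g(\theta)\cdot(\mathbf c(b)-|b|\theta).$$
We always have $|R(b)|\le C|b|$. If $b$ is good and $\|p_b-\theta\|\le2k^2/\sqrt{|b|}$, then Taylor's theorem and (4) give
$$|R(b)|\le1+4k^42^{C\sqrt k}\le L.$$
By Lemma 5 and (10), the other blocks of length at least $L$ have negligible probability. Hence $\mathbb ER^2\le CL^2$.

Applying (2) at a nearby parameter $\theta'$ gives
$$e_j(\theta')=\bigl[g(\theta')-g(\theta)-\nabla g(\theta)\cdot(\theta'-\theta)\bigr]-\sum_b\pi(\theta')P_{\theta'}(b)R(b).$$
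The bracket and its gradient vanish at $\theta'=\theta$. Therefore
$$e_j(\theta)=-\pi\,\mathbb ER,\qquad\nabla e_j(\theta)=-\pi\,\mathbb E\bigl[R\,(\nabla\ln P_\theta(b)+\nabla\ln\pi)\bigr].$$
The score $\nabla\ln P_\theta(b)$ is a martingale with bounded increments, stopped at time $|b|$. Its second moment is at most $C\,\mathbb E|b|=C/\pi$. Also, $\|\nabla\ln\pi\|\le Ck$. Cauchy–Schwarz now gives
$$|e_j|+\|\nabla e_j\|\le CL\sqrt\pi\le\varepsilon_j^2.$$

### 4.5 Stability

It remains to prove (P4). We consider three contributions.

*Bad blocks.* For the block covering a fixed position, (10) gives
$$\mathbb E[|b|;\,b\text{ bad}]=\pi\sum_{b\text{ bad}}|b|^2P_\theta(b)\le\pi L^2+2^{-ck^3}.$$
By (F1), the bad blocks of $\mathbf X$ and $\mathbf X^-$ that meet the window have expected total length at most $2^{-ck}$. They contribute at most $C2^{-ck}$ to $\mathbb ED_j$ and $\mathbb EV_j$. This includes quiet deletions in which $b$ or $b^-$ is bad.

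*Deletions that are not quiet.* This event has probability at most $Ck^6\pi$ and is determined by the symbols in $[-2k^6,2k^6]$. Given these symbols, the blocks that meet the window have expected total length at most $Ck/\pi$, by (3). A good block has $|Z_j(b)|\le C\varepsilon_{j-1}|b|$ and $|T_j(b)|+1\le6\gamma|b|$. Good blocks thus contribute at most $Ck^7\varepsilon_{j-1}$ to $\mathbb ED_j$ and $Ck^7\gamma$ to $\mathbb EV_j$.

*Quiet deletions with two good blocks.* The blocks $b$ and $b^-$ have the same seed $\sigma$. By (6) and (7),
$$D_j\le|N(b)-N(b^-)|+k^{13}V_{j-1},\qquad V_j=|(\Phi(b)\triangle\Phi(b^-))\cap S^\sigma|.$$
Appendix B shows that $|N(b)-N(b^-)|$ contributes at most $Ck^2\varepsilon_{j-1}$. Combining the three cases,
$$\mathbb ED_j\le k^{13}\,\mathbb EV_{j-1}+Ck^7\varepsilon_{j-1}.$$
This proves the bounds on $\mathbb ED_j$, since $\mathbb EV_{j-1}\le k^{-16}$ for $j\ge2$.

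For $V_j$, we need one choice of the sets $S^\sigma$ that works for all sources. Define
$$\Xi(\theta)=\mathbb E_\theta\bigl[|(\Phi(b)\triangle\Phi(b^-))\cap S^\sigma|;\ \text{quiet, with }b,b^-\text{ regular}\bigr].$$
By (6), its mean over the random sets is at most $\gamma\,\mathbb EV_{j-1}\le12\gamma k^3$. It is a sum of independent nonnegative terms, one for each seed. Each term is at most $4U^2(1-\eta/2)^\lambda$, so the variance is negligible. With probability at least $0.9$, we therefore have $\Xi\le13\gamma k^3$ at all points of a $1/U$-net of $\Theta_j$ of size at most $U^C$.

Now $\Xi(\theta)$ is a nonnegative combination of the numbers $\pi(\theta)P_\theta(b)$ with $|b|\le U$, with coefficients independent of $\theta$. These numbers change by a factor of at most $C$ when $\theta$ moves by $1/U$. Hence $\Xi\le C\gamma k^3$ throughout $\Theta_j$, and $\mathbb EV_j\le C\gamma k^7\le k^{-32}$.

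We imposed three conditions on the random choices, each of probability at least $0.9$. Fixing a choice that meets all three completes the proof of Proposition 4. ∎

## 5 Stability in Edit Distance

We now treat the whole file as one more level and fill its index with hash bits.

**Theorem 8 (Constant edit cost).** Fix $m\ge2$ and $d\ge0$. There are index maps $f_n$ such that every $\theta\in\mathcal P$ has a finite constant $C_\theta$ with
$$\mathbb E\,\mathrm{ed}\bigl(f_n(X),f_n(X^-)\bigr)\le C_\theta$$
for all $n$ and all source lengths $n/2\le\ell\le n$.

*Proof.* By Lemma 3, we may fix $\eta$ and assume $\min\theta\ge\eta$. We may also assume that $n$ is large. Constants may now depend on $k_1$.

Choose $J\ge1$ such that $k=k_{J+1}$ satisfies $2^k<n\le2^{k^2}$. We use the parameters and definitions of level $J+1$, with a fresh random hash $h$. Set $r(x)=\Lambda(x)-|W(x)|$. Let $\mathcal X$ consist of the regular strings of length at most $n$ with $s_*\le r(x)\le3\varepsilon_J|x|$. On $\mathcal X$, let $F(x)$ be $W(x)$ followed by the first $r(x)$ bits of $h(x)$.

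*Step 1 (most strings are in $\mathcal X$).* Let $n/4\le\ell\le n$. We have $\log|\mathcal T(X)|=\log P_\theta(\mathcal T(X))-\log P_\theta(X)$. By Lemmas 1 and 5, with probability at least $1-n^{-3}$, the string $X$ is regular and
$$\Lambda(X)=\ell H(\theta)+O(k^2\sqrt\ell),\qquad|W(X)|=\ell\rho_J(\theta)+O(\varepsilon_J^2\ell).$$
By (P3), $r(X)=\varepsilon_J\ell+O(\varepsilon_J^2\ell)$, so $X\in\mathcal X$.

*Step 2 (collisions).* Fix $x\in\mathcal X$ and $s\le s_*$. Condition on $h(x)$, and set $\omega=F(x)00\cdots$. A string $y$ counted in (1) has $W(y)\preceq\omega$, and its first $r(y)-s$ hash bits are prescribed. By Lemma 6(b), (8), and (9), the expected number of such strings is at most
$$\delta+(1+\delta)2^{s-\Lambda(x)}\sum_{y\in\mathcal T(x):\,W(y)\preceq\omega}2^{|W(y)|}.$$
The sum equals $|\mathcal T(x)|$ by Lemma 6(a), so (1) holds.

Fix $h$ satisfying both (7) and the conclusion of Lemma 2. By (F1), that conclusion also applies to $X^-$. It remains to bound the expected value of $\mathrm{ed}(F(X),F(X^-))$ on the event that both strings lie in $\mathcal X$.

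*Step 3 (edit cost).* The seeds differ with probability at most $\lambda/\ell$. Replacing all hash bits in this case adds at most $3\lambda\varepsilon_J\le1$ to the expectation. Apart from this, (7) bounds the cost by
$$2\,\mathrm{ed}(W(X),W(X^-))+|\Lambda(X)-\Lambda(X^-)|+k^{13}|\Phi(X)\triangle\Phi(X^-)|.\tag{11}$$
Lemma 1 bounds the middle term.

Suppose that the deletion is within $L$ of an end. By Lemma 6(c), the affected children have total length at most $C(\lambda+L^{1/10})\le L$. Such deletions contribute at most $Ck^{13}L^2/\ell\le1$ to the other two terms.

For any other position, view $X$ as a piece of $\mathbf X$ with the deletion at the origin. By (F1), this costs a factor of at most $C$. The first child and the remainder are unchanged and miss all windows. By (6), the last term of (11) is at most $k^{13}V_J$, whose mean is at most $1$.

The word $W$ lists the words $Z_j(b)$ for $j\le J$, ordered by the right endpoint of $b$ and then by level. Common blocks and quiet pairs have the same right endpoints in both strings. Therefore $\mathrm{ed}(W(X),W(X^-))\le\sum_{j\le J}D_j$. By (P4), this sum has mean at most
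$$k_1^{17}+\sum_{j\ge2}1/k_j<\infty.\qquad∎$$

**Corollary 9 (Universal code).** For every $n$ there is a code, prefix-free on $\mathcal A^\ell$ for each $\ell\le n$, with the following properties for all $\theta\in\mathcal P$ and $n/2\le\ell\le n$. The implied constants depend only on $\theta$.

1. Its expected length is at most $\ell H(\theta)+\frac\kappa2\log n+O(1)$.
2. A deletion, a substitution, or (if $\ell<n$) an insertion at a uniformly random position has expected edit cost $O(1)$.
3. If $d=0$ and $\ell=n$, deleting $t$ uniformly random positions has expected edit cost $O(t)$, for every $t\le n$.

*Proof.* If two strings have the same length and final context, their count vectors differ by a tangent vector of $\mathcal P$. Given $\ell$, the class is thus determined by the final context and a fixed set of $\kappa$ counts. Write the context, then each of these counts in a Gray code of $\lceil\log(n+1)\rceil$ bits, and then $f_n(x)$. An edit changes $O(1)$ header bits.

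A string is determined by listing, for each context, the symbols that follow it. So $|\mathcal T(x)|$ is at most a product of $m^d$ multinomial coefficients. With probability $1-O(1/n)$ all counts are $\Omega(n)$, and Stirling's formula then gives
$$\Lambda(X)\le-\log P_\theta(X)-\tfrac\kappa2\log n+O(1).$$
Adding the header and taking expectations proves the first claim.

After an insertion or substitution, (F1) shows that the edited string and position have joint law at most a constant times that of a source string and a uniform position. Deleting that position returns $X$ for an insertion, and $X^-$ for a substitution. Theorem 8 gives the second claim.

For $d=0$, a random deletion leaves an i.i.d. string. The third claim follows from the triangle inequality if $t\le n/2$, and from the $O(n)$ codeword length otherwise. ∎

## 6 Stability in Hamming Distance

Edit distance allows stored bits to shift. If the file must instead be overwritten in place, the cost becomes logarithmic.

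### 6.1 Upper bound

**Theorem 10.** Fix $m\ge2$ and $d\ge0$. There are index maps $f_n$ such that every $\theta\in\mathcal P$ has a finite constant $C_\theta$ with
$$\mathbb E\,d_H(f_n(X),f_n(X^-))\le C_\theta\log n$$
for all $n\ge2$ and $n/2\le\ell\le n$.

*Proof.* As before, fix $\eta$ and take $n$ large. Let $\lambda$ be an even integer close to a sufficiently large constant times $\log n$. Let $\mathcal X$ consist of the strings $x$ that satisfy three conditions:

- $n/4\le|x|\le n$;
- no substring of length $\lambda/2$ is repeated;
- $P_{\theta'}(\mathcal T(x))\ge n^{-B}$ for some $\theta'\in\Theta_0$.

By (F1) and Lemma 1, $\Lambda\ge cn$ on $\mathcal X$, and $\Pr[X\notin\mathcal X]\le n^{-3}$ for $n/4\le\ell\le n$.

Pad each string with $\lambda$ symbols on both sides, using $2\lambda$ distinct new symbols. Its *shingles* are the $n'=|x|+\lambda+1$ substrings of length $\lambda$. Let $K$ be a large constant. Independently for each seed and output position, choose $K$ random orderings of all possible shingles and a random Boolean function on $K$-tuples of shingles. That bit of $F(x)$ is the value of the function on the $K$ minimal shingles of $x$.

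Fix $x\in\mathcal X$. If $y\in\mathcal X\cap\mathcal T(x)$ shares $an'$ shingles with $x$, then their bits agree independently, each with probability at most $(1+a^K)/2$. We count these strings in two ways.

First, let $a\ge n^{-1/2}$. Then $y$ contains $u=\lfloor an'/2\lambda\rfloor$ disjoint substrings of length $\lambda$ that occur in $x$. Under $P_{\theta'}$, this has probability at most $(n^2(1-\eta/2)^\lambda)^u$. Thus there are at most $|\mathcal T(x)|2^{-c_1an}$ such strings, for a constant $c_1>0$.

Second, let $w=(1-a)n'$ be the number of new shingles of $y$. The first and last shingles are shared. Two shared shingles at distance at most $\lambda/2$ in $y$ have the same offset in $x$, since their overlap occurs there only once. So every maximal run of new shingles has length at least $\lambda/2$. We can specify $y$ by the endpoints of these runs, the position in $x$ that follows each run, and the last symbol of each new shingle. There are therefore at most $2^{C_2w}$ choices, for a constant $C_2$, and $w=0$ forces $y=x$.

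Put $\nu=|\mathcal T(x)|2^{s-\Lambda}$. Choose $a_0<1$ sufficiently close to $1$, and then $K\ge14$ sufficiently large. The expected number of collisions splits into three ranges.

- For $a\le n^{-1/2}$, the total is at most $(1+n^{-7})^\Lambda\nu\le(1+n^{-5})\nu$.
- For $n^{-1/2}<a\le a_0$, it is at most $\nu\sum_a2^{-c_1an}e^{\Lambda a^K}\le n^{-5}\nu$.
- For $a>a_0$, each string collides with probability at most $e^{-c\min(n,Kw)}\le2^{-(C_2+1)w}$. The total is at most $1$.

This proves (1), so Lemma 2 applies.

A deletion changes at most $2\lambda$ shingles. If the seed is unchanged, the bits of $F$ change independently, each with probability at most $8K\lambda/n$. By Chernoff's bound, more than $C\lambda$ of the common positions change with probability at most $n^{-B}$. By Markov's inequality, with probability at least $0.9$ this happens for at most a fraction $1/n$ of the deletions from each class.

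Fix $F$ with this property and the conclusion of Lemma 2. The seed changes with probability at most $\lambda/\ell$, at cost $O(n)$. Lemma 1 bounds the change in length. The total expected cost is $O(\lambda)$. ∎

### 6.2 Lower bound

For a Boolean function $\psi$ of i.i.d. symbols, let $\mathrm{Inf}(\psi)$ be the sum over $i$ of the probability that resampling symbol $i$ changes $\psi$. We use Friedgut's theorem [17] in its form for product spaces [18, Section 10.3]. It states that $\psi$ agrees, with probability at least $1-\epsilon$, with a function of at most $2^{C\,\mathrm{Inf}(\psi)/\epsilon}$ symbols. Here $C$ depends only on the smallest symbol probability.

**Theorem 11.** Let $X$ consist of $n$ i.i.d. symbols with a fixed positive distribution on $\mathcal A$, and fix an integer $K$. There is $c'>0$ such that the following holds for large $n$. If $f$ maps strings of lengths $n$ and $n-1$ to binary words of length at most $Kn$ and is one-to-one on each type class, then
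$$\mathbb E\,d_H(f(X),f(X^-))\ge c'\log n.$$

*Proof.* Pad all words with zeros to length $Kn$. This does not increase distances, and each padded word has polynomially many preimages. Write $\psi_r$ for bit $r$. Suppose that the expected cost is $s<c'\log n$.

A *move* deletes a uniform position and inserts a fresh symbol at an independent uniform position. It preserves the law of $X$ and costs at most $2s$ in expectation. Resampling a uniform position also costs at most $2s$, so $\sum_r\mathrm{Inf}(\psi_r)\le2sn$.

Let $X^*$ be the result of $q=\lceil n^{1/4}\rceil$ moves. Let $X^\circ$ be $X$ with all positions in $M=[n/4,3n/4]$ resampled. Consider the symbol that starts at $i\in M$. Each move deletes it with probability $1/n$, and shifts it in each direction with probability $\frac in(1-\frac in)+O(q/n)$. Its path can be coupled with a lazy symmetric walk, with failure probability $O(q^2/n)$. It therefore ends at any given position with probability $O(n^{-1/8})$.

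Fix $\epsilon>0$. All but $\epsilon n$ of the bits have $\mathrm{Inf}(\psi_r)\le2s/\epsilon$. If $c'$ is small in terms of $\epsilon$, each such bit is $\epsilon$-close to a function $\chi$ of a set $\mathcal J$ of at most $n^{1/20}$ positions.

With probability $1-O(n^{-1/40})$, the moves send no position of $\mathcal J\cap M$ into $\mathcal J$. Given such move positions, $\chi(X^*)$ does not depend on $X_{\mathcal J\cap M}$. Then $(\chi(X^\circ),\chi(X^*))$ has the same law as $(\chi(X),\chi(X^*))$. The triangle inequality gives
$$\Pr[\psi_r(X)\ne\psi_r(X^\circ)]\le2\Pr[\psi_r(X)\ne\psi_r(X^*)]+6\epsilon+o(1).$$
Summing over $r$,
$$\mathbb E\,d_H(f(X),f(X^\circ))\le4sq+(6K+1)\epsilon n+o(n).$$

On the other hand, given $X$, each value of $X^\circ$ has probability at most $2^{-c_0n}$ for some $c_0>0$. For a small $\alpha>0$ independent of $\epsilon$, a Hamming ball of radius $\alpha n$ in $\{0,1\}^{Kn}$ has at most $2^{c_0n/2}$ words. Hence the left side is at least $\alpha n/2$ for large $n$. Taking $\epsilon$ small gives a contradiction. ∎

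## 7 Conclusion

For positive Markov sources of fixed order, constant expected edit cost is compatible with the exact lengths of enumerative coding, even when the source is unknown. Under random edits, the loss of compression caused by quantizing the model can therefore be avoided. For overwriting in place, the optimal expected cost for positive memoryless sources is $\Theta(\log n)$, both at enumerative length and at any larger linear length.

Our guarantees are averages over the source and the edit position. The maps depend on the maximum file length $n$, and the constant in Theorem 8 is very large. We leave open whether efficient codes can achieve the same bounds.

## Appendix A: Regular Strings

We prove Lemma 5. Fact (F2) with $a=k^2$, and a union bound over lengths, give the bound on $p_v$. Since $2k^2/\sqrt{L/2}$ is much smaller than $2^{-j-1}\eta$, this also gives $p_v\in\Theta_{j-1}$. By (F1), a substring of length $\lambda$ repeats within the first $U$ symbols with probability at most $U^2(1-\eta/2)^\lambda$, which is negligible.

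The remaining conditions are trivial for $j=1$, so let $j\ge2$. The children $b_1,b_2,\dots$ of the source are i.i.d. By (3) at level $j-1$, each is longer than $L^{1/10}$ with probability at most $\exp(-L^{1/20})$. Thus none of the first $U$ is this long, except with negligible probability.

The variables $\zeta_i=|Y_{j-1}(b_i)|-\rho_{j-1}(\theta)|b_i|$ have mean zero and satisfy $|\zeta_i|\le C|b_i|$. Replace $\zeta_i$ by zero when $|b_i|>L^{1/10}$. This changes its mean negligibly. For $L\le t\le U$, Hoeffding's inequality bounds all partial sums of at most $t$ terms by $t^{0.8}$ in absolute value, except with probability $2t\exp(-cL^{0.4})$.

Allowing for the remainder, a prefix of length $t$ thus satisfies $\bigl||W(v)|-t\rho_{j-1}(\theta)\bigr|\le2t^{0.8}$. By (4), replacing $\theta$ by $p_v$ adds at most $Ck^2\sqrt t$. The total is less than $\varepsilon_jt/3$. ∎

## Appendix B: Rounding of the Output Length

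We show that, for $\theta\in\Theta_j$,
$$\mathbb E\bigl[|N(b)-N(b^-)|;\ \text{quiet, with }b,b^-\text{ regular}\bigr]\le Ck^2\varepsilon_{j-1}.$$

Write $\varepsilon=\varepsilon_{j-1}$ and $G(v)=|v|g(p_v)$. Suppose that $v'$ is obtained from $v$ by one deletion, that both end in $s_0$, and that $p_v,p_{v'}\in\Theta_{j-1}$. The vector $\Delta=\mathbf c(v)-\mathbf c(v')$ has sum $1$ and bounded norm. By the mean value theorem on the cone over $\Theta_{j-1}$,
$$G(v)-G(v')=g(p)+\nabla g(p)\cdot(\Delta-p)$$
for some $p\in\Theta_{j-1}$. For $j=1$ this is bounded, which is enough. For $j\ge2$, it lies in $[\varepsilon/2,2\varepsilon]$ by (P3).

Hence $|N(b)-N(b^-)|\le1$, and it is nonzero only if the fractional part of $G(b)$ is less than $2\varepsilon$. Call a regular block with this property *critical*.

Every block has the form $u0^k1$ with $u$ free of markers, and $P_\theta(u0^k1)\le C\pi P_\theta(u)$. Let $\tau$ be the length of the first block of the source. The probability that the block covering the origin is critical is then at most
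$$C\pi^2\,\mathbb E\sum_{t<\tau}(t+k+1)\,\mathbf 1[X_1^t0^k1\text{ is critical}].$$

On the event of Lemma 5, all strings $X_1^t0^k1$ with $L/2\le t\le U$ have empirical distribution in $\Theta_{j-1}$, because the marker changes it by only $O(k/L)$. Their values of $G$ therefore increase with $t$ in steps between $\varepsilon/2$ and $2\varepsilon$. At most $C(\varepsilon\tau+1)$ of the indices $t<\tau$ give a critical block.

The complementary event contributes a negligible amount. Since $\tau\ge k+1$, (3) bounds the probability by
$$C\pi^2\,\mathbb E[\tau(\varepsilon\tau+1)]+2^{-ck^3}\le Ck^2\varepsilon.\qquad∎$$
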